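# Exact convergence rate of the split Bregman method for large scale fused Lasso with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split Bregman method solves fused Lasso signal approximation problems with a million variables in seconds. However, its known linear rates depend on the dimension, and its known dimension-free rates are only polynomial. In this paper we determine its rate on long signals with Gaussian noise. After $k$ iterations, the mean square error per coordinate is $\exp(-(\Lambda+o(1))k^{1/3})$, and we compute $\Lambda$ exactly, both for every constant signal and for the worst bounded signal. The rate is set by rare, long stretches on which the solution is fused. The slowest of these lie at the sparsity threshold, where the iteration never finds the zeros of the solution. Because of them, any positive sparsity penalty multiplies the worst-case asymptotic iteration count by exactly four.

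## 1 Introduction

The fused Lasso of Tibshirani et al. [1] estimates ordered coefficients that are sparse and piecewise constant. When the predictor matrix is the identity, it becomes the fused Lasso signal approximator (FLSA) [2],

$$
\beta^*=\arg\min_{\beta\in\mathbb R^p}\ \tfrac12\|\beta-y\|^2+\lambda_1\|\beta\|_1+\lambda_2\|L\beta\|_1,\qquad (L\beta)_j=\beta_{j+1}-\beta_j. \tag{1}
$$

Ye and Xie [3] applied the split Bregman method [4] to (1), with one auxiliary variable for each penalty, and proved that it converges. Each iteration costs $O(p)$, and their running times on noisy data grow almost linearly from $p=10^4$ to $p=10^6$. This raises a question: how fast does the iteration converge on a noisy signal of unbounded length? Problem (1) also has direct linear-time solvers [5], so our interest is in the iteration itself.

The method is a form of ADMM, or equivalently of Douglas–Rachford splitting [6]. The general estimates of Davis and Yin [7] give dimension-free bounds that are polynomial in $k$. Global linear rates [8] involve a condition number, which is of order $p^2$ for $LL^T$. For the related method of alternating projections on cut functions, Nishihara, Jegelka and Jordan [9] showed that a rate $1-\Theta(p^{-2})$ does occur. Liang, Fadili and Peyré [10] found exact local rates for a fixed problem, under a nondegeneracy condition that ensures finite identification of the active set. Exact average-case rates are known for gradient methods on random quadratics [11]. To our knowledge, neither a superpolynomial dimension-free rate nor a matching lower bound was known for split Bregman on (1).

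In this paper we prove both. A fused stretch of length $\ell$ has probability about $e^{-\nu\ell}$. On it the iteration behaves like a heat equation with diffusivity $\mu_2$, the penalty parameter, so the squared error decays like $e^{-2\pi^2\mu_2k/\ell^2}$. Optimizing over $\ell$ gives the exponent $k^{1/3}$. This balance is the one found by Donsker and Varadhan [12] for diffusion among random traps. The description of fused stretches by random walks in a tube comes from the taut string [13].

The difficulty is that our iteration is nonlinear and its dual solution is not unique. This degeneracy changes the answer. A stretch at the sparsity threshold relaxes as slowly as an ordinary stretch of twice its length.

Section 2 gives the algorithm and the rates, Section 3 draws consequences, and Section 4 discusses the scope. The main proofs are in the Appendix.

## 2 Algorithm and convergence rates

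### 2.1 Split Bregman for FLSA (SBFLSA)

Fix $\lambda_1\ge0$ and $\lambda_2,\mu_1,\mu_2>0$. Let $\mathcal T_\lambda(t)=\operatorname{sgn}(t)\max\{|t|-\lambda,0\}$, applied coordinatewise. As in the implementation of [3], the dual step sizes equal the penalty parameters.

> **Algorithm 1 (SBFLSA).** Start from $a^0=u^0=0$ and $b^0=v^0=0$, and repeat:
>
> 1. Solve $((1+\mu_1)I+\mu_2L^TL)\beta^{k+1}=y+\mu_1a^k-u^k+L^T(\mu_2b^k-v^k)$.
> 2. $a^{k+1}=\mathcal T_{\lambda_1/\mu_1}(\beta^{k+1}+u^k/\mu_1)$.
> 3. $b^{k+1}=\mathcal T_{\lambda_2/\mu_2}(L\beta^{k+1}+v^k/\mu_2)$.
> 4. $u^{k+1}=u^k+\mu_1(\beta^{k+1}-a^{k+1})$.
> 5. $v^{k+1}=v^k+\mu_2(L\beta^{k+1}-b^{k+1})$.

We call the coordinates of $\beta$ *sites*. Edge $j$ joins sites $j$ and $j+1$, and edge variables are zero beyond the ends of the path.

### 2.2 Convergence rate for fixed data

Let $\Gamma=2\lambda_1+4\lambda_2+1$. Edge $j$ is a *steep rise* if $y_{j+1}-y_j\ge\Gamma$, and a *steep fall* if $y_{j+1}-y_j\le-\Gamma$. Let $s$ be the largest number of sites in an interval that does not contain both kinds of edge.

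An interval $I$ is *$\eta$-flat at level $x$* if there are numbers $t_j\in[-\lambda_2,\lambda_2]$ with

$$
|y_i-x-t_{i-1}+t_i|\le2\eta\qquad(i\in I).
$$

Its *effective length* is $2|I|$ if $|x|=\lambda_1>0$, and $|I|$ otherwise. Let $\ell_\eta$ be the largest effective length of an $\eta$-flat interval at a level $|x|\ge\lambda_1$, or zero if there is none.

**Proposition 1.** *For every $\epsilon\in(0,1)$ there is $C$ such that, for all $p$, $y$, $k$ and $\eta\in(0,1]$,*

$$
\|\beta^{k+1}-\beta^*\|\le C(\sqrt p+\|y\|)\exp\left(-\frac{(1-\epsilon)\pi^2\mu_2k}{(\ell_\eta+C\sqrt{s/\eta})^2}\right).
$$

### 2.3 Convergence rate for noisy data

Now let $y=\theta+\sigma\xi$, where $\theta$ is deterministic, $\sigma>0$, and $\xi$ is standard Gaussian. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Write $e^{-\nu_0(\lambda)}$ for the largest eigenvalue of the kernel $\varphi_\sigma(t-t')$ on $L^2[-\lambda,\lambda]$. The function $\nu_0(\lambda)$ is positive and continuous. Put $\nu_0=\nu_0(\lambda_2)$ and

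$$
\nu(m)=\begin{cases}\dfrac{\nu_0}2+\dfrac{(|m|-\lambda_1)^2}{4\sigma^2},&\text{if }\lambda_1>0\text{ and }|m|\le\lambda_1+\sigma\sqrt{2\nu_0},\\[2mm] \nu_0,&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *If $\theta\equiv m$, then $\mathcal E_k(m)=\lim_{p\to\infty}p^{-1}\mathbb E\|\beta^k-\beta^*\|^2$ exists, and*

$$
\lim_{k\to\infty}\frac{-\log\mathcal E_k(m)}{k^{1/3}}=3\left(\frac{\pi^2\mu_2\,\nu(m)^2}{2}\right)^{1/3}.
$$

The minimum of $\nu(m)$ is $\nu_*=\nu_0/2$ if $\lambda_1>0$, and $\nu_*=\nu_0$ if $\lambda_1=0$. No bounded signal is slower.

**Theorem 2.** *Fix $M\ge\lambda_1$. Let $\mathcal E_k^*$ be the supremum of $\mathbb E(\beta_i^k-\beta_i^*)^2$ over all $p$, all $i\le p$ and all $\theta$ with $\|\theta\|_\infty\le M$. Then*

$$
\lim_{k\to\infty}\frac{-\log\mathcal E_k^*}{k^{1/3}}=3\left(\frac{\pi^2\mu_2\,\nu_*^2}{2}\right)^{1/3}.
$$

The function $\nu(m)$ also governs a single typical data set.

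**Theorem 3.** *Let $\theta\equiv m$ and $p\to\infty$. Suppose that $k/\log^3p\to\infty$ and that $k$ is at most a fixed power of $\log p$. Then*

$$
-\frac{\log^2p}{k}\,\log\|\beta^k-\beta^*\|\longrightarrow\pi^2\mu_2\,\nu(m)^2\quad\text{in probability.}
$$

The lower bounds on the error come from two kinds of slow stretch. Put

$$
\iota(x)=\nu_0+\frac{(x-m)^2}{2\sigma^2},\qquad B=\{1,\dots,n\},
$$

and let $\|\cdot\|_B$ be the Euclidean norm restricted to $B$.

**Proposition 2.** *Let $\theta\equiv m\ge0$, and consider either of the following cases.*

- *Case I: $\lambda_1>0$. Put $x_0=\lambda_1$ and $\ell=2n$.*
- *Case II: $m>\lambda_1$ or $\lambda_1=0$. Put $x_0=m$ and $\ell=n$.*

*Fix $\epsilon>0$. Suppose that the path contains $\{0,\dots,n+1\}$ and that its length is at most a fixed power of $n$. For large $n$, with probability at least $e^{-(1+\epsilon)\iota(x_0)n}$,*

$$
\|\beta^k-\beta^*\|_B\ge n^{-1}e^{-(1+\epsilon)\pi^2\mu_2k/\ell^2}\qquad\text{for all }k\ge n^2.
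$$

*In Case I, on the same event, $\beta^*$ vanishes on $B$ while $\|a^k\|_B>0$ for all $k\ge n^2$.*

## 3 Consequences

### 3.1 Number of iterations

By Theorem 2, the number of iterations after which $\mathcal E_k^*\le\varepsilon$ is asymptotic to

$$
\frac{2\log^3(1/\varepsilon)}{27\pi^2\mu_2\nu_*^2}\qquad(\varepsilon\to0).
$$

This expression does not involve $p$ or $\mu_1$. It is four times larger for every $\lambda_1>0$ than for $\lambda_1=0$.

The factor can be avoided. The solution of (1) is $\mathcal T_{\lambda_1}$ applied to the solution with $\lambda_1=0$ [2], and $\mathcal T_{\lambda_1}$ is 1-Lipschitz. Running Algorithm 1 with $\lambda_1=0$ and thresholding once therefore needs, asymptotically, at most a quarter as many iterations in the worst case.

### 3.2 Sparsity of the iterates

Step 2 produces exact zeros, but it need not find all the zeros of $\beta^*$. Suppose $\lambda_1>0$ and $p$ is large. By Proposition 2, there is a set of data of positive Lebesgue measure on which $a^k$ has a nonzero entry outside the support of $\beta^*$ for all large $k$. Finite identification thus fails on the very stretches that determine the worst-case rate.

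## 4 Discussion

Noise breaks the fused Lasso solution into short pieces, and this makes the convergence rate of split Bregman independent of the signal length. Occasional long pieces prevent that rate from being linear. The proofs also show that, on these pieces, one alternation per step closely follows the augmented Lagrangian method with exact inner solves. This supports the use of a single alternation in [3].

Our results concern fixed $\mu_1,\mu_2$, and the limits are not claimed to be uniform in these parameters. In particular, they do not cover the choice $\mu_1=\mu_2\propto\|y\|$ made in the experiments of [3]. We have not estimated how large $k$ must be for the asymptotics to be accurate. General predictor matrices and general graphs remain open.

## Appendix

The letters $C$ and $\kappa$ denote positive constants that do not depend on $p$, $k$, $n$ or the realized data. We write $t_\pm=\max\{\pm t,0\}$, and $\|\cdot\|_{1,I}$ for the $\ell_1$ norm on $I$.

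### A.1 Convergence analysis of Algorithm 1

Set

$$
A=\begin{pmatrix}\sqrt{\mu_1}I\\ \sqrt{\mu_2}L\end{pmatrix},\qquad w=\Big(\frac u{\sqrt{\mu_1}},\frac v{\sqrt{\mu_2}}\Big),\qquad c=(\sqrt{\mu_1}a,\sqrt{\mu_2}b),\qquad z=w+c.
$$

Let $\Pi$ be the projection onto the box $\mathcal K=\{w:\|u\|_\infty\le\lambda_1,\ \|v\|_\infty\le\lambda_2\}$. Then $w=\Pi z$, and $c$ is normal to $\mathcal K$ at $w$. Algorithm 1 is the map $z^{k+1}=\mathcal Sz^k=w^k+A\beta^{k+1}$.

With each $w$ we associate $\gamma=y-A^Tw$ and $r=\gamma-\beta^*$. The increment $d^k=z^{k+1}-z^k$ satisfies

$$
d^k=A\beta^{k+1}-c^k,\qquad \beta^{k+1}=\gamma^k-A^Td^k,\qquad (I+AA^T)d^k=A\gamma^k-c^k. \tag{2}
$$

The dual solutions form the set $\mathcal W^*=\{w\in\mathcal K:r=0\}$. At each $w^*\in\mathcal W^*$ the vector $c^*=A\beta^*$ is normal to $\mathcal K$, and $w^*+c^*$ is fixed by $\mathcal S$. For $w\in\mathcal K$,

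$$
\langle\beta^*,r\rangle=\langle c^*,w^*-w\rangle=\sum_i|\beta_i^*||u_i-u_i^*|+\sum_j|(L\beta^*)_j||v_j-v_j^*|. \tag{3}
$$

Define

$$
F(w)=\tfrac12\|r\|^2+\langle\beta^*,r\rangle=\tfrac12\|\gamma\|^2-\tfrac12\|\beta^*\|^2,\qquad Q(w)=\|r\|^2+\langle\beta^*,r\rangle,
$$

and put $D(w)=\operatorname{dist}(w,\mathcal W^*)$ and $\rho_k=\operatorname{dist}(z^k,\mathcal W^*+c^*)$.

Let $\delta$ denote the difference between the quantities belonging to two states, with $\beta$ the output of Step 1. From (2), $\langle\delta\mathcal Sz,\delta d\rangle=-\|\delta\beta\|^2-\langle\delta w,\delta c\rangle$. This gives the standard energy identity

$$
\|\delta z\|^2-\|\delta\mathcal Sz\|^2=\|\delta d\|^2+2\|\delta\beta\|^2+2\langle\delta w,\delta c\rangle, \tag{4}
$$

whose last term is nonnegative. Hence $\rho_k$ and $\|d^k\|$ are nonincreasing, and $\|\beta^{k+1}-\beta^*\|\le\rho_k$.

Let $\mathcal P$ be the proximal map of $F$ restricted to $\mathcal K$. Thus $w=\mathcal Px$ if and only if $w=\Pi(x+A\gamma)$, where $\gamma$ belongs to $w$. This is the exact augmented Lagrangian step [14]. Given $k$, put $\bar w^j=\mathcal P^jw^k$, with associated $\bar\gamma^j$, $\bar r^j$ and $D_j=D(\bar w^j)$.

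Part (a) below adapts an idea of Davis and Yin [7], who construct a monotone sequence of this kind under a step size restriction.

**Lemma 1.** *Let $j,l\ge1$.*

*(a) For a suitable $C_1$, the sequence $W_k=F(w^k)+C_1\|d^k\|^2$ is nonincreasing, and*

$$
\|r^k\|^2+\|c^k-c^*\|^2\le CW_k,\qquad W_{k+j}\le C\rho_k^2/j,\qquad\|d^{k+j}\|\le C\rho_k/j.
$$

*(b) The sequence $F(\bar w^i)$, $i\ge0$, is nonincreasing, and*

$$
D_{i+1}^2+2Q(\bar w^{i+1})\le D_i^2,\qquad \|\bar r^{i+l}\|\le D_i/\sqrt l.
$$

*(c) We have $\|w^{k+j}-\bar w^j\|\le Cj^{1/2}\|d^k\|$, $\ \|r^{k+j}-\bar r^j\|\le Cj^{1/4}\|d^k\|$, and*

$$
\rho_{k+j}\le D_j+Cj^{1/2}\|d^k\|+Cj^{-1/2}\rho_k.
$$

*Proof.* (a) Put $e^k=c^{k+1}-c^k$. Applying (4) to consecutive states and using (2) gives

$$
\|e^k\|^2+\|r^{k+1}-r^k\|^2\le C(\|d^k\|^2-\|d^{k+1}\|^2). \tag{5}
$$

Also $w^{k+1}-w^k=d^k-e^k=A\beta^{k+1}-c^{k+1}$ and $\gamma^{k+1}=\beta^{k+1}+A^Te^k$. Since $\langle c^{k+1},w^{k+1}-w^k\rangle\ge0$,

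$$
F(w^k)-F(w^{k+1})\ge\langle A\beta^{k+1},d^k-e^k\rangle-\tfrac12\|A^Te^k\|^2\ge\tfrac12\|d^k\|^2-C\|e^k\|^2.
$$

By (5), $W_k-W_{k+1}\ge\frac12\|d^k\|^2$ when $C_1$ is large.

The first bound follows from (2) and (3). Next apply (4) against the nearest point of $\mathcal W^*+c^*$. Since $\langle w^k-w^*,c^k-c^*\rangle\ge\langle\beta^*,r^k\rangle$, we get $W_k\le C(\rho_k^2-\rho_{k+1}^2)$. Summation gives the second bound. The third follows from $j\|d^{k+2j}\|^2\le2W_{k+j}$ and $\|d^k\|\le\rho_k$.

(b) A proximal step does not increase $F$. The characterization of $\mathcal P$ gives $\langle\bar w^i-\bar w^{i+1},\bar w^{i+1}-w^*\rangle\ge Q(\bar w^{i+1})$, which proves the first inequality. For the second, sum the first and use $\|r\|^2\le2F\le2Q$.

(c) We use an elementary induction. For nonnegative numbers,

$$
x_{i+1}^2+t_i\le(x_i+\varepsilon_i)^2\ \text{ for all }i\quad\Longrightarrow\quad x_j^2+\sum_{i<j}t_i\le\Big(x_0+\sum_{i<j}\varepsilon_i\Big)^2. \tag{6}
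$$

Monotonicity of the normal cone gives

$$
\|\mathcal Px-\mathcal Px'\|^2+2\|A^T(\mathcal Px-\mathcal Px')\|^2\le\|x-x'\|^2. \tag{7}
$$

The formula for $\gamma^{k+1}$ in (a) shows that $w^{k+1}=\mathcal P(w^k-AA^Te^k)$. Put $h_i=r^{k+i}-\bar r^i$. By (5)–(7) and Cauchy–Schwarz,

$$
\|w^{k+j}-\bar w^j\|^2+2\sum_{i\le j}\|h_i\|^2\le Cj\|d^k\|^2.
$$

In particular $\|\bar w^1-\bar w^0\|\le C\|d^k\|$. Applying (7) to consecutive $\bar w^i$, and using (5), we get $\sum_i\|h_{i+1}-h_i\|^2\le C\|d^k\|^2$. Since $h_0=0$,

$$
\|h_j\|^2\le\sum_{i<j}\|h_{i+1}-h_i\|(\|h_{i+1}\|+\|h_i\|)\le Cj^{1/2}\|d^k\|^2.
$$

The last claim follows from $\rho_{k+j}\le D(w^{k+j})+\|c^{k+j}-c^*\|$ and (a). ∎

**Lemma 2.** *For every $\epsilon\in(0,1)$ there is $H_0$ with the following property. If $H\ge H_0$ and $D^2\le HQ$ on $\mathcal K$, then $\rho_k\le C\rho_0e^{-(1-\epsilon)k/H}$.*

*Proof.* Let $J=\lceil H\rceil$. For $k\ge J$, Lemma 1 gives

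$$
\rho_{k+J}\le(1+2/H)^{-J/2}\rho_k+CJ^{-1/2}\rho_{k-J}.
$$

The two coefficients tend to $e^{-1}$ and $0$ as $H\to\infty$. For large $H$, induction gives $\rho_{jJ}\le e^{-(1-\epsilon/2)(j-1)}\rho_0$. Monotonicity covers the other times. ∎

### A.2 Proof of Proposition 1

We have $|\beta_i^*-y_i|\le\lambda_1+2\lambda_2$. At a steep rise, therefore, $(L\beta^*)_j\ge1$ and every dual solution has $v_j^*=\lambda_2$. Steep falls are symmetric. The optimality conditions decouple at these edges.

Fix $w\in\mathcal K$, and choose $w^*\in\mathcal W^*$ to minimize $\|v-v^*\|$. Put $f=v-v^*$ and $g=u-u^*$, so that

$$
f_i-f_{i-1}=r_i+g_i. \tag{8}
$$

A *run* is a maximal interval $I$ of at least two sites on whose inner edges $f$ is nonzero and of one sign. Two runs can share only an end site. We treat runs with $f>0$; the others are symmetric. Such a run contains no steep rise, so $|I|\le s$.

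**Structure of a run.** There are no sites $i<i'$ in $I$ with $u_i^*<\lambda_1$ and $u_{i'}^*>-\lambda_1$. Otherwise we could raise $u_i^*,v_i^*,\dots,v_{i'-1}^*$ and lower $u_{i'}^*$ by the same small amount. This would keep $w^*$ in $\mathcal W^*$ and reduce $\|f\|$.

Hence $I$ has a site $o$ such that $u^*=\lambda_1$ to its left and $u^*=-\lambda_1$ to its right. On the left $g_i\le0$, so $f_i-f_{i-1}\le|r_i|$. On the right $g_i\ge0$, so $f_i-f_{i-1}\ge-|r_i|$.

Let $f^I$ equal $f$ on the inner edges of $I$ and zero elsewhere. Summing these inequalities from the two ends gives

$$
\|f^I\|_\infty\le\|r\|_{1,I},\qquad\|L^Tf^I\|_1\le2\|r\|_{1,I}. \tag{9}
$$

Summing squares over the runs and using (8), we obtain

$$
\|g\|\le C\sqrt s\,\|r\|,\qquad D(w)\le Cs\|r\|. \tag{10}
$$

**The sharp constant.** Let $\eta t_I$ be the part of the sum (3) carried by the sites and inner edges of $I$. Then $\sum_It_I\le2Q(w)/\eta$. Consider a maximal subinterval $I'\subset I$ with $f>t_I$ on its inner edges. By (3), $\beta^*$ oscillates by at most $\eta$ on $I'$. We choose a center of $I'$ as follows.

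- Suppose that $\lambda_1=0$, or that $|\beta^*|\ge\eta$ throughout $I'$. Then $u^*$ is constant on $I'$, and $\|g\|_{1,I'}\le t_I$. Since $y=\beta^*+u^*+L^Tv^*$, the interval is $\eta$-flat at a level $|x|\ge\lambda_1$. Take a middle site as center.
- Otherwise $|\beta^*|\le2\eta$ on $I'$. Take the site nearest to $o$ as center. The part to its left is $\eta$-flat at level $\lambda_1$ and has $g\le0$. The part to its right is $\eta$-flat at level $-\lambda_1$ and has $g\ge0$.

In both cases at most $\ell_\eta/2$ sites lie on each side of the center. By (8), an inner edge $j$ to the left of the center satisfies

$$
f_j\le2t_I+\sum_{i=\min I'}^j|r_i|,
$$

and the mirror bound holds on the right. Since $f_j\le2\lambda_2$, we may replace $2t_I$ by $2\min\{t_I,\lambda_2\}$. This quantity also bounds $f$ on the remaining inner edges of $I$.

Collect these constant terms, together with the terms $|r_i|$ at end sites of runs, into a remainder. Its squared norm is at most

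$$
Cs\sum_I(t_I+\|r\|_I^2)\le CsQ(w)/\eta.
$$

The partial sums that are left involve disjoint sets of sites. The partial sum operator on $\mathbb R^h$ has norm $1/(2\sin\frac\pi{4h+2})\le2h/\pi+1$. Combining this with the bound on $g$ in (10) gives

$$
D(w)\le\frac{\ell_\eta+C\sqrt{s/\eta}}{\pi\sqrt{\mu_2}}\;Q(w)^{1/2}.
$$

Enlarge $C$ so that Lemma 2 applies, and use $\rho_0\le C(\sqrt p+\|y\|)$. ∎

### A.3 Locality and probability estimates

**Lemma 3.** *Suppose two problems have the same path and the same data within distance $R$ of site $i$. Then the entries of $z^k$ and $\beta^k$ at index $i$ differ by at most*

$$
C^ke^{-\kappa R}\sup_je^{-\kappa|j-i|}(|y_j|+|y_j'|).
$$

*One of the paths may be $\mathbb Z$, with bounded data.*

*Proof.* Embed both problems in $\mathbb Z$, using zero data and zero rows of $L$ where sites and edges are absent. The matrix $2I-L^TL$ is nonnegative and tridiagonal, with row sums 2. Expand the inverse of

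$$
I+A^TA=(1+\mu_1+2\mu_2)I-\mu_2(2I-L^TL)
$$

in a Neumann series. For small $\kappa$, the inverse is bounded in the norms $\|x\|_{(t)}=\sup_je^{-t|j-i|}|x_j|$ with $t=\kappa$ and $t=2\kappa$. Each step is therefore Lipschitz in both norms, and $\|z^k\|_{(\kappa)}\le C^k\|y\|_{(\kappa)}$.

The two recursions differ by source terms supported at distance at least $R-2$ from $i$. Such terms satisfy $\|x\|_{(2\kappa)}\le Ce^{-\kappa R}\|x\|_{(\kappa)}$. Induction on $k$ finishes the proof. ∎

When $\|\theta\|_\infty\le M$, disjoint edges are independently steep, in either prescribed direction, with probability at least $\kappa$. Hence

$$
\mathbb P(s>t)\le Cpe^{-\kappa t}. \tag{11}
$$

The solution decouples at steep edges. Truncating the path to distance $R$ from $i$ therefore changes $\beta_i^*$ with probability at most $Ce^{-\kappa R}$, and then by a bounded amount. With Lemma 3, this shows that

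$$
\text{truncation changes }\beta_i^k-\beta_i^*\text{ by at most }C^ke^{-\kappa R}\text{ in }L^2(\mathbb P). \tag{12}
$$

**Lemma 4.** *Let $\nu=\nu(m)$ if $\theta\equiv m$, and let $\nu=\nu_*$ for general $\theta$. For every $\epsilon\in(0,1)$ there are $\eta\in(0,1]$ and $C$ such that*

$$
\mathbb P(\ell_\eta\ge\ell,\ \|y\|_\infty\le Y)\le Cp(1+Y)e^{-(1-\epsilon)\nu\ell}.
$$

*Proof.* Take $\lambda_2<\lambda<\lambda'$. Let $P_h$ be the probability that a walk with $h$ independent $N(0,\sigma^2)$ steps has range at most $2\lambda$. Such a walk stays in $[-\lambda',\lambda']$ for a set of starting points of measure at least $2(\lambda'-\lambda)$. Integrating over the starting point gives

$$
2(\lambda'-\lambda)P_h\le2\lambda'e^{-h\nu_0(\lambda')}.
$$

Round the level of a flat interval to the grid $\pm(\lambda_1+\eta\mathbb N_0)$. This raises the tolerance to $3\eta$ and leaves $O((1+Y)/\eta)$ possible levels $x$. Suppose $3h\eta\le2(\lambda-\lambda_2)$. Then, on any $h$ consecutive sites of the interval, the walk with steps $y_i-x$ has range at most $2\lambda$.

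This event is a symmetric convex set of step vectors. Translating such a set cannot increase its centered Gaussian measure [15], so its probability is at most $P_h$. If $\theta\equiv m$, the Gaussian density ratio bounds it by

$$
P_h\exp\left(\frac{2\lambda|x-m|}{\sigma^2}-\frac{h(x-m)^2}{2\sigma^2}\right).
$$

Choose $\lambda'$ near $\lambda_2$, then $h$ large, and then $\eta$ small. The two bounds become $e^{-(1-\epsilon/2)h\nu_0}$ and $e^{-(1-\epsilon/2)h\iota(x)}$, uniformly in $x$.

Multiply over disjoint groups of $h$ sites, and sum over positions and levels. The cost per unit of effective length is halved when $|x|=\lambda_1>0$. Its minimum over $|x|\ge\lambda_1$ is $\nu_*$ in the general case and $\nu(m)$ in the constant case. ∎

The next lemma shows that the nonlinear start of the iteration leaves no bias inside a long stretch. Fix $\lambda<\lambda_2$. Let $\psi$ be the normalized top eigenfunction defining $\nu_0(\lambda)$. It is even, continuous and positive. Let $(\zeta_j)_{j\in\mathbb Z}$ be the stationary Markov chain on $[-\lambda,\lambda]$ with transition density

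$$
e^{\nu_0(\lambda)}\varphi_\sigma(t-t')\psi(t')/\psi(t).
$$

This chain is ergodic, reversible, and invariant under a change of sign.

**Lemma 5.** *Run Algorithm 1 on $\mathbb Z$ with $y=x_0+L^T\zeta$, where $x_0\ge\lambda_1$. Let $z^*$ be the fixed point with $u=\lambda_1$, $v=\zeta$, $a=x_0-\lambda_1$ and $b=0$. Then $\mathbb E|z_0^k-z_0^*|^2\to0$.*

*Proof.* In this proof we use the inner product $\mathbb E[f_0f_0']$ on jointly stationary sequences. The operators $L$ and $L^T$ remain adjoint, so (4) holds. Since $(v_0^k-\zeta_0)b_0^k\ge(\lambda_2-\lambda)|b_0^k|$,

$$
\sum_k\big(\|d^k\|^2+\|\beta^{k+1}-\beta^*\|^2+\|r^k\|^2+\mathbb E|b_0^k|\big)<\infty. \tag{13}
$$

Put $f^k=v^k-\zeta$. Then $r^k=(\lambda_1-u^k)-L^Tf^k$. The first term is nonnegative and the second has mean zero, so $\mathbb E|(L^Tf^k)_0|\le2\|r^k\|$.

The map $\zeta_j\mapsto-\zeta_{-j-1}$ preserves the law of $\zeta$, reflects $y$, and sends $f_j^k$ to $-f^k_{-j-1}$. Thus $\mathbb Ef_0^k=0$.

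Let $\mathcal A_Rf$ be the average of $f_0,\dots,f_{R-1}$, with $R=\lceil\sqrt k\rceil$. For fixed $k_0<k$, Step 5 of the algorithm and Cauchy–Schwarz give

$$
\mathbb E|f_0^k|\le2R\|r^k\|+\mathbb E|\mathcal A_Rf^{k_0}|+2\mu_2\Big(\sum_{j>k_0}\|\beta^j-\beta^*\|^2\Big)^{1/2}+\mu_2\sum_{j>k_0}\mathbb E|b_0^j|.
$$

By (13), the first term tends to zero along a subsequence. The second tends to zero by the ergodic theorem. The last two are small for large $k_0$.

Along the subsequence, therefore, $f^k$ and $\lambda_1-u^k$ tend to zero in $L^1$. They are bounded, so they also tend to zero in $L^2$. Moreover $c^k\to c^*$ by (2) and (13). Since $\|z^k-z^*\|$ is nonincreasing, the whole sequence converges. ∎

### A.4 Proof of Proposition 2

It suffices to treat small $\epsilon$, and to prove the statement with $O(\epsilon)$ in place of $\epsilon$. All $o(\cdot)$ terms refer to $n\to\infty$.

**Step 1: the data.** Choose $\lambda<\lambda_2$ with $\nu_0(\lambda)<(1+\epsilon)\nu_0$. Using the stationary problem of Lemma 5, put

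$$
k_1=\lceil\log^6n\rceil,\qquad\tau=\max\big\{1/\log n,\ (\mathbb E|z_0^{k_1}-z_0^*|^2)^{1/6}\big\}\to0.
$$

Let $\phi_j=\sin(\pi j/\ell)$, and let $x$ be uniform on $[x_0-n^{-3},x_0]$, independently of $\zeta$. Define

$$
v_0^\circ=\lambda_2,\quad v_n^\circ=-\lambda_2,\quad v_j^\circ=\zeta_j-\tau\phi_j\ \ (0<j<n),\qquad y_i=x+v_{i-1}^\circ-v_i^\circ\ \ (i\in B).
$$

Outside $B$, use independent Gaussian data conditioned on $y_0,y_{n+1}\in[-\Gamma-2,-\Gamma-1]$. Call the resulting law of the data $\mathbb Q$.

The map $(x,\zeta_1,\dots,\zeta_{n-1})\mapsto y_B$ has Jacobian $n$. Put $\Theta=\prod_{i=2}^{n-1}\varphi_\sigma(\zeta_{i-1}-\zeta_i)$. The density of $y_B$ under $\mathbb Q$ is at most $Cn^2e^{n\nu_0(\lambda)}\Theta$. Its Gaussian density is at least $\kappa e^{-n(x_0-m)^2/(2\sigma^2)}\Theta$, because the cross terms with $x-m$ telescope, $\zeta$ is bounded, and $\phi$ has increments $O(1/n)$.

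Thus $\mathbb P\ge e^{-(1+\epsilon)\iota(x_0)n}\,\mathbb Q$ for large $n$. It suffices to prove the conclusion with $\mathbb Q$-probability tending to one.

Edges $0$ and $n$ are steep, so the problem splits into $B$ and two outer problems. In the outer problems, $\lambda_2$ is added to $y_0$ and $y_{n+1}$. On $B$ we have $\beta^*=\mathcal T_{\lambda_1}(x)$. One dual solution there is $(u^\circ,v^\circ)$, with $u^\circ=x-\beta^*=\lambda_1-O(n^{-3})$.

With probability tending to one, $\|y\|_\infty\le\log n$ and both outer paths have $s\le\log^2n$. Assume this. Call $w\in\mathcal K$ *pinned* if $v_0=\lambda_2$ and $v_n=-\lambda_2$. For pinned $w$, no run crosses these two edges, so (8) and (9) give

$$
D(w)\le C\sqrt n\,\|r\|_{1,B}+C\log^2n\,\|r\|. \tag{14}
$$

Any two pinned points satisfy

$$
v_l-v_l'=\sum_{i=1}^l(r_i-r_i'+u_i-u_i')\qquad(l\le n). \tag{15}
$$

**Step 2: the iteration reaches a slow profile.** By (10) and Lemma 2, after $k_1$ steps each outer problem is within $o(1)$ of a fixed point. Define a pinned $\hat w$ by using these dual solutions outside $B$ and setting

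$$
\hat v_j=\zeta_j\ \ (0<j<n),\qquad\hat u_i=\lambda_1\ \ (1\le i<n),\qquad\hat u_n=\lambda_1-\tau\phi_n.
$$

On $B$ we then have $\hat\gamma_i=x-\lambda_1+\tau(\phi_i-\phi_{i-1})$, which is positive if $\lambda_1>0$.

Let $\hat c$ equal $A\hat\gamma$, except that it is zero on the inner edges of $B$ and, in Case I, at site $n$. Then $\hat c$ is normal to $\mathcal K$ at $\hat w$. By (2), the point $\hat z=\hat w+\hat c$ satisfies

$$
\|\mathcal S\hat z-\hat z\|\le C\tau n^{-3/2},\qquad\operatorname{dist}(\hat z,\mathcal W^*+c^*)\le C\tau\sqrt n.
$$

We claim that $\|z^{k_1}-\hat z\|\le2\tau^2\sqrt n$ with probability tending to one. Apply Lemma 3 with $R=k_1^2$ in three regions.

- Outside $B$, at distance more than $R+1$ from it, compare with the outer problems. These entries contribute $o(1)$.
- Within distance $R+1$ of the ends of $B$, compare with a window of radius $R$. In that window, $\|z^{k_1}\|\le k_1\|d^0\|\le Ck_1\sqrt R\log n$. These entries contribute at most a power of $\log n$.
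- In the rest of $B$, first replace $y_B$ by the data of Lemma 5. This changes $y$ by $O(1)$ in norm, and hence $z^{k_1}$ by $O(k_1)$. Now compare with the problem on $\mathbb Z$. By Markov's inequality, these entries contribute at most $\tau^2\sqrt n+O(k_1)$, except with probability $\tau^2$.

This proves the claim. The rest of the proof is deterministic.

Apply (4) to $z^k$ and $\hat z$, and use (6) over $k_1\le k\le k_1+\tau n^2$. On this range $\|z^k-\hat z\|\le C\tau^2\sqrt n$, and the squared differences between the outputs of Step 1 of the algorithm sum to at most $C\tau^4n$. On the second half of the range, Lemma 1(a) gives $\|d^k\|\le Cn^{-3/2}$. Hence there is a time $k_2<n^2$ with

$$
\|z^{k_2}-\hat z\|\le C\tau^2\sqrt n,\quad\|r^{k_2}-\hat r\|\le C\tau^{3/2}n^{-1/2},\quad\|d^{k_2}\|\le Cn^{-3/2},\quad\rho_{k_2}\le C\tau\sqrt n. \tag{16}
$$

At any time, normality of $c$ and (2) give $F\le Q\le\langle A\gamma-c,w^*-w\rangle\le C\|d\|\rho$, with $w^*$ nearest to $w$. Therefore

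$$
W_k\le C\tau/n\qquad(k\ge k_2). \tag{17}
$$

**Step 3: the induction hypothesis.** In Case I, put $n'=\lfloor(1-\epsilon)n\rfloor$ and $\omega=\pi/(2n'+1)$. In Case II, put $n'=n$ and $\omega=\pi/n$. Let $\chi$ be the unit vector proportional to $\cos(\omega(i-\frac12))$ on $\{1,\dots,n'\}$ and zero elsewhere. Define

$$
X_k=\langle\chi,r^k\rangle,\qquad G_k=\sum_{i=1}^{n'}(\lambda_1-u_i^k),\qquad\alpha=4\mu_2\sin^2\frac\omega2=(1+O(\epsilon))\frac{\pi^2\mu_2}{\ell^2}.
$$

For a constant $K$, consider the conditions

$$
X_k>0,\qquad\rho_k\le KnX_k,\qquad\|d^k\|\le n^{-3/4}X_k,\qquad G_k\le\tau^{1/3}\sqrt n\,X_k. \tag{18}
$$

The last one is required only in Case I.

By (16), $X_{k_2}\ge\kappa\tau n^{-1/2}$. So the first three conditions hold at $k_2$ if $K$ is large. In Case I, (16) gives an edge $l\in[n',n)$ with $|v_l^{k_2}-\hat v_l|\le C\tau^2/\sqrt\epsilon$. Then (15) gives $G_{k_2}=O(\tau^{3/2})$, and the fourth condition holds too.

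We will choose $K$, and then an integer $T$, so that (18) at any time $k\ge k_2$ implies (18) at time $k+J$, where $J=Tn^2$. Below, $C$ and $\kappa$ do not depend on $\epsilon$, $K$ or $T$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on them, but are uniform in $k$.

Write $X=X_k$. Consider $\bar w^j=\mathcal P^jw^k$, and put $\bar X_j=\langle\chi,\bar r^j\rangle$. By (17) and Lemma 1, both $\|c^k-c^*\|$ and all $\|\bar r^j\|$ are $o(n^{-1/2})$. The jumps at edges $0$ and $n$ therefore keep their signs. It follows that $w^k$ and every $\bar w^j$ are pinned.

Apply (15) against $(u^\circ,v^\circ)$, first with $l=n$ and then with general $l$. It gives

$$
\sum_{i\in B}(\lambda_1-\bar u_i^j)=o(1),\qquad\max_{0<l<n}|\bar v_l^j-v_l^\circ|=o(1).
$$

So the constraints on the inner edges of $B$ are inactive. If $\lambda_1>0$, so are the lower constraints on $u$ in $B$.

Let $\Delta$ be the positive semidefinite Laplacian of the path $B$. On $B$, the step $\mathcal P$ now reads

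$$
(I+\mu_2\Delta)\bar r^{j+1}=\bar r^j-q^{j+1},\qquad q^{j+1}=\bar u^{j+1}-\bar u^j. \tag{19}
$$

We next show, in both cases, that

$$
\bar X_j\ge(1+\alpha)^{-(j-j')}\bar X_{j'}-o(X)\quad(0\le j'\le j\le J),\qquad D_J\le\tfrac34Kn\bar X_J. \tag{20}
$$

**Step 4: Case II.** Here $\bar u^j=\lambda_1$ on $B$, because either $\lambda_1=0$ or $\beta^*$ is bounded away from zero there. Thus $q^j=0$, and $\bar r^j$ sums to zero on $B$.

The vector $\chi$ is the first nonconstant eigenvector of $\mu_2\Delta$, so $\bar X_j=(1+\alpha)^{-j}X$. The next eigenvalue is $(4+o(1))\alpha$, and $\|\bar r^{n^2}\|\le KX$ by Lemma 1(b). If $T$ is large in terms of $K$, it follows that $\|\bar r^J\|_B\le2\bar X_J$. Now (14) gives $D_J\le Cn\bar X_J$, which proves (20) for large $K$.

**Step 5: Case I.** Here $q^{j+1}=\min\{\mu_1\bar r^{j+1},\lambda_1-\bar u^j\}$ on $B$. Sum (19) over the sites where $\bar r^{j+1}<0$. The sum of $\Delta\bar r^{j+1}$ over this set is nonpositive, so

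$$
(1+\mu_1)\|\bar r_-^{j+1}\|_{1,B}\le\|\bar r_-^j\|_{1,B}.
$$

On $B$ we have $a^k\ge0$, since $u^k>-\lambda_1$, and $\|r^k-a^k\|_B\le C\|d^k\|$ by (2). Consequently

$$
\sum_{j\ge0}\|\bar r_-^j\|_{1,B}+\sum_{j\ge1}\|q_-^j\|_{1,B}\le Cn^{-1/4}X. \tag{21}
$$

The total of $(q_i^j)_+$ over $j\ge1$ and $1\le i\le n'$ is therefore at most $G_k+Cn^{-1/4}X=o(\sqrt nX)$. Testing (19) against $\chi$ gives

$$
(1+\alpha)\bar X_{j+1}=\bar X_j+\mu_2\chi_{n'}\bar r_{n'+1}^{j+1}-\langle\chi,q^{j+1}\rangle.
$$

Since $0\le\chi\le Cn^{-1/2}$, the first part of (20) follows.

For $1\le i\le(1-2\epsilon)n$ we have $\chi_i\ge\kappa\epsilon/\sqrt n$. Using (21) on these sites and Cauchy–Schwarz on the others,

$$
\|\bar r^j\|_{1,B}\le C\epsilon^{-1}\sqrt n\,(\bar X_j+o(X))+C\sqrt{\epsilon n}\,\|\bar r^j\|.
$$

By (14) and Lemma 1(b), for $n^2\le j\le J$,

$$
D_j\le C\epsilon^{-1}n\bar X_j+C\sqrt\epsilon\,D_{j-n^2}+o(nX).
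$$

For small $\epsilon$ we have $C\sqrt\epsilon\,(1+\alpha)^{n^2}\le\frac12$. Iterating $T$ times and using the first part of (20) gives

$$
D_J\le(2C/\epsilon+2^{-T}K+o(1))\,n\bar X_J.
$$

This proves (20) if $K\ge8C/\epsilon$ and $T\ge2$.

It remains to show that the deficit $G_k$ is refilled. Put $U=\sum_{j=1}^J\bar r^j$ and $S_l=\sum_{i=1}^l(\bar r_i^0)_+$. For $l\le n'$, (15), (18) and (21) give

$$
\mu_2(U_l-U_{l+1})=\bar v_l^0-\bar v_l^J\ge S_l-\|\bar r^J\|_{1,B}-o(\sqrt nX).
$$

Since $\chi_i\le C(n'+1-i)n^{-3/2}$, the average of $S_l$ over $[1,n']$ is at least $\kappa\sqrt nX$. As $S_l$ is nondecreasing, the same holds over every $[i,n']$. Also $\|\bar r^J\|_{1,B}\le K\sqrt{n/T}\,X$ by Lemma 1(b).

Take $T$ large in terms of $K$, sum over $l\in[i,n']$, and bound $U_{n'+1}$ from below by (21). We obtain

$$
\mu_1U_i\ge\kappa\sqrt nX>G_k\qquad(1\le i\le n').
$$

Each such $\bar u_i$ must therefore reach $\lambda_1$ by time $J$. Otherwise $\bar u_i^J=\bar u_i^0+\mu_1U_i>\lambda_1$, which is impossible. All later decreases are bounded by (21), so

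$$
\sum_{i=1}^{n'}(\lambda_1-\bar u_i^J)\le Cn^{-1/4}X. \tag{22}
$$

**Step 6: return to Algorithm 1.** For $j\le J$, Lemma 1(c) and (18) give

$$
\|r^{k+j}-\bar r^j\|=O(n^{-1/4}X),\qquad\|w^{k+j}-\bar w^j\|=O(n^{1/4}X).
$$

Hence, by (20),

$$
X_{k+j}=\bar X_j+o(X)\ge(1-o(1))(1+\alpha)^{-j}X. \tag{23}
$$

Lemma 1 also gives $\rho_{k+J}\le D_J+o(nX)$ and $\|d^{k+J}\|=O(X/n)$. In Case I, (15) and (22) give $G_{k+J}=O(n^{1/4}X)$. Since $\alpha J$ is bounded and $\tau\ge1/\log n$, all the conditions (18) hold at time $k+J$.

Now iterate (23) from time $k_2$. As $\alpha J$ is also bounded below,

$$
X_k\ge\kappa\tau n^{-1/2}e^{-(1+\epsilon)\alpha k}\qquad(k\ge k_2).
$$

By (23) and monotonicity of $\|d^k\|$, we have $\|d^k\|=o(X_k)$ at all these times. So (2) gives $\|\beta^{k+1}-\beta^*\|_B\ge X_k/2$. In Case I it also gives $\langle\chi,a^k\rangle\ge X_k/2>0$. ∎

### A.5 Proofs of Theorems 1–3

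We use the identity

$$
\min_{\ell>0}\Big(\nu\ell+\frac{2\pi^2\mu_2k}{\ell^2}\Big)=3\Big(\frac{\pi^2\mu_2\nu^2k}2\Big)^{1/3}, \tag{24}
$$

where the minimum is attained at $\ell=(4\pi^2\mu_2k/\nu)^{1/3}$.

**Proof of Theorems 1 and 2.** Let $\theta\equiv m$ and fix $k$. By (12), $\mathbb E(\beta_i^k-\beta_i^*)^2$ is bounded uniformly in $i$ and $p$, and it converges as the distance from $i$ to both ends tends to infinity. Its limit is $\mathcal E_k(m)$.

For the upper bounds on the error, take $\nu$ and $\eta$ as in Lemma 4. By (12), we may truncate to radius $k^2$ at a cost $e^{-\kappa k^2}$. By (11), the event $\{\|y\|_\infty\le k,\ s\le\sqrt k\}$ then fails with probability at most $e^{-\kappa\sqrt k}$ for large $k$. Its failure contributes negligibly, by Cauchy–Schwarz and $\|\beta^k-\beta^*\|\le\rho_0$.

On this event, Proposition 1 and Lemma 4 bound the mean square error by

$$
k^C\max_{\ell\ge0}\exp\left(-(1-\epsilon)\Big(\nu\ell+\frac{2\pi^2\mu_2(k-1)}{(\ell+Ck^{1/4})^2}\Big)\right).
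$$

Apply (24) and let $\epsilon\to0$.

For the lower bounds, assume $m\ge0$ by symmetry. Use Case I of Proposition 2 on the first branch of $\nu(m)$, and Case II on the second. In both cases $\iota(x_0)n=\nu(m)\ell$. Choose $\ell$ within 2 of the minimizer in (24), and take the path $\{-2k^2,\dots,2k^2\}$. For large $k$ we have $k\ge n^2$, so

$$
\mathbb E\|\beta^k-\beta^*\|_B^2\ge n^{-2}\exp\left(-(1+\epsilon)\Big(\nu(m)\ell+\frac{2\pi^2\mu_2k}{\ell^2}\Big)\right).
$$

By (12), the left side is at most $2n\mathcal E_k(m)+e^{-\kappa k^2}$. This proves Theorem 1. Taking $m=\lambda_1$ gives the lower bound in Theorem 2. ∎

**Proof of Theorem 3.** Apply (11) and Lemma 4 with $Y=\log p$. For suitable $\eta$, with probability tending to one,

$$
\|y\|_\infty\le\log p,\qquad s\le C\log p,\qquad\ell_\eta\le(1+\epsilon)\log p/\nu(m).
$$

Proposition 1 then gives the upper bound on the error. Its prefactor is negligible because $k/\log^3p\to\infty$.

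For the lower bound, choose the case of Proposition 2 as above, with $\ell\sim(1-2\epsilon)\log p/\nu(m)$. The path contains $p^{1-o(1)}$ disjoint windows of radius $2k^2$, and this radius is at most a fixed power of $n$. The event of Proposition 2 occurs independently in the truncated problems on these windows, each time with probability at least $p^{-1+\epsilon}$.

With probability tending to one, it therefore occurs in some window. On that window's block $B$, the full and truncated solutions agree with probability tending to one, by (11) and decoupling. Their iterates differ there by at most $e^{-\kappa k^2}$, by Lemma 3. Hence

$$
\|\beta^k-\beta^*\|\ge(2n)^{-1}e^{-(1+\epsilon)\pi^2\mu_2k/\ell^2}.
$$

Letting $\epsilon\to0$ completes the proof. ∎
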